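# ASYMPTOTIC NORMALITY AND MINIMAX RATES OF CONDITIONAL MODE ESTIMATION WHEN THE RESPONSE IS A VALUE OF A ROUGH CURVE

Claude

*Autonomous unpublished manuscript*

When a functional time series is forecast by the conditional mode, the response is usually one value of the next curve, and the rest of that curve is left out of the response. We construct a local linear estimator that averages its response kernel along the curve. The response curves have roughness index $\gamma\in(0,1)$ and are observed without noise, continuously or on a regular grid. Under smoothness conditions and sufficiently fast α-mixing, the estimator attains the minimax rate at a fixed covariate. Its undersmoothed version is asymptotically normal when the increments are locally Gaussian. For polynomial small ball probabilities, fine grids and enough smoothness in time, the rate is better by a power of $n$ than the minimax rate for scalar responses, and it changes form at $\gamma=1/3$.

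**Key words :** Functional data analysis; conditional mode; local linear method; occupation density; asymptotic normality; minimax rate.

**2020 Mathematics Subject Classification :** 62G05, 62G20, 62R10, 62M10.

## 1. Introduction and Motivations

A standard way to forecast a continuous time process is to cut it into curves and to predict each value $X_{i+1}(t)$ from $X_i$ (see Ferraty and Vieu [16]). Ferraty *et al.* [15] used the conditional mode for this purpose, and Ezzahrioui and Ould-Saïd [13] obtained the limit law of its kernel estimator. The local linear method of Barrientos-Marin *et al.* [2] was applied to the mode by Demongeot *et al.* [12], and Bouanani *et al.* [6] studied its asymptotic normality for α-mixing data.

These works treat the response as a scalar. The variance is then of order $1/(nh_H^3\phi_x(h_K))$, where $\phi_x$ is the small ball probability. The factor $h_H^{-3}$ is the usual price of estimating a mode (see Romano [21] and Chen *et al.* [9]). In the forecasting problem that motivates [6], however, every past response comes with the curve from which it was read. We ask whether this price must still be paid when that curve is used.

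For rough curves it need not. Suppose that increments over a lag $t$ have size $|t|^\gamma$, in the sense of (H3) below. Assume also that $\phi_x(h)\asymp h^\tau$, that the mixing is fast enough, and that the derivative of the conditional density has smoothness two in the covariate, in time and in the response. We obtain the following minimax rates.

| Observed response | Minimax rate |
|---|---|
| One value | $n^{-2/(7+\tau)}$ |
| Whole curve, $1/3<\gamma<1$ | $n^{-2/(8+\tau-1/\gamma)}$ |
| Whole curve, $\gamma=1/3$ | $(n/\log n)^{-2/(5+\tau)}$ |
| Whole curve, $0<\gamma<1/3$ | $n^{-2/(4+\tau+3\gamma)}$ |

Our results also cover other smoothness orders and every regular observation grid. For fully observed curves of Brownian type, the normalization $\sqrt{nh_H^3\phi_x(h_K)}$ of [6] becomes $\sqrt{n\,b\,h_H\phi_x(h_K)}$, where $b\gg h_H^2$ is a time window. For $\gamma<1/3$ and $h_H\ll b^\gamma$, it no longer contains $h_H$.

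The idea that irregular paths help density estimation goes back to Castellana and Leadbetter [8]. We refer also to Bosq [5], to Dalalyan and Kutoyants [10] for the derivative of the invariant density of a diffusion, and to Amorino *et al.* [1] for fractional equations. These authors observe one stationary path over a long period. Here the law varies along the curve, so the window must shrink and be balanced against two other bandwidths. For many paths, Della Maestra and Hoffmann [11] estimate the marginal density at a fixed time, but their estimator and their lower bound use only the positions at that time.

The value $1/3$ is known in probability as the threshold for differentiability of the local time of fractional Brownian motion (see Geman and Horowitz [17], Hu *et al.* [18] and Jaramillo *et al.* [19]). Mean curves behave differently: a finer grid never improves on the rate $n^{-1/2}$ (Cai and Yuan [7]), and roughness slows the estimation of their derivatives (Berger and Holzmann [3]). We know of no earlier limit law or lower bound for the mode in the present setting.

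Section 2 defines the estimator. Section 3 states the results and reduces them to four lemmas, which are proved in Section 4.

## 2. Construction of the Estimator

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a stationary sequence in $\mathfrak F\times C[-1,1]$, where $(\mathfrak F,d)$ is a semi-metric space. In forecasting, $Y_i=X_{i+1}$. We place the time of interest at $0$ and fix $x\in\mathfrak F$. Let $f_t^z$ be the conditional density of $Y(t)$ given $X=z$, and put $f=f_0^x$. The target $\theta=\theta(x)$ is the maximizer of $f$ on a compact interval $S$.

For $1\le i\le n$ we observe $X_i$ and the values of $Y_i$ on
$$\mathbb T=\Delta\mathbb Z\cap[-1,1],\qquad \Delta=\Delta_n\in[0,2],$$
with the convention $\mathbb T=[-1,1]$ when $\Delta=0$. The case $\Delta=2$ is that of scalar responses.

Let $h_K$, $h=h_H$ and $b$ be bandwidths in $(0,1)$, and let $r>0$ be the order of smoothness in time. Denote by $\mu$ the uniform probability on $\mathbb T\cap[-b,b]$. Let $\nu$ be the signed measure whose $\mu$-density is a polynomial of degree less than $r$ and which satisfies
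$$\int P\,d\nu=P(0)\quad\text{for all polynomials $P$ of degree less than } r. \tag{1}$$
For $r\le2$, this is just $\nu=\mu$. For $\Delta=0$, we have $\nu(dt)=b^{-1}L(t/b)\,dt$, where $L$ is a fixed polynomial restricted to $[-1,1]$.

In all cases $|d\nu/d\mu|\le C$. Indeed, on a grid the values of this density depend only on $\lfloor b/\Delta\rfloor$, and the Gram matrix of the rescaled monomials has a nonsingular limit as this integer grows.

Given a kernel $H^{(1)}$ with derivatives $H^{(2)},H^{(3)},\dots$, we introduce the smoothed occupation density
$$\mathcal H_i(y)=\frac1h\int H^{(1)}\Big(\frac{y-Y_i(t)}{h}\Big)\,\nu(dt).$$
As in [2, 6], $\beta$ and $\delta$ are known real functions on $\mathfrak F^2$ with $|\delta|=d$. Set
$$K_i=K(\delta(x,X_i)/h_K),\qquad U_i=\beta(X_i,x)/h_K,$$
$$\phi_x(h_K)=\mathbb P(d(X,x)\le h_K),\qquad N=n\phi_x(h_K).$$
We define $\widehat f(y)$ as the intercept in the least squares fit of $\mathcal H_i(y)$ on $U_i$ with weights $K_i$. Explicitly,
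$$\widehat f(y)=\sum_{i=1}^nW_i\mathcal H_i(y),\qquad W_i=\frac{K_i(\widehat m_2-\widehat m_1U_i)}{N(\widehat m_0\widehat m_2-\widehat m_1^2)},\qquad \widehat m_j=\frac1N\sum_{i=1}^nK_iU_i^j, \tag{2}$$
with $W_i=0$ if the denominator vanishes. The factor $N$ cancels in $W_i$.

Our estimator $\widehat\theta$ is a measurable maximizer of $\widehat f$ on $S$. When $b<\Delta$, it is the estimator of [6].

## 3. Main Results

### 3.1 *Assumptions and notations*

We fix a ball $\mathcal N_x$ centred at $x$, a constant $C_0$, and exponents
$$0<\gamma<1,\qquad 0<q\le2,\qquad r>0,\qquad s\ge2,\qquad 0<\kappa\le\tfrac12\min(1,q,r).$$
The letters $c,C$ denote positive constants that do not depend on $n$ or $\Delta$. The variance will be governed by
$$v_n=\int_0^{1/h}\xi^2\min\Big\{1,\frac{\xi^{-1/\gamma}+\Delta}{b}\Big\}\,d\xi,\qquad \sigma_n^2=\frac{v_n}{N}. \tag{3}$$
In the hypotheses below, $z\in\mathcal N_x$ and $t,u\in[-1,1]$.

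**(H1)**

(i) $K$ is bounded, nonnegative and supported in $[-1,1]$. Moreover $|\beta(z,x)|\le C\,d(z,x)$, and $\phi_x$ is positive on $(0,\infty)$.

(ii) For $j=0,1,2$, as $h_K\to0$,
$$\frac{\mathbb E[K_1U_1^j]}{\phi_x(h_K)}\to m_j,\qquad \frac{\mathbb E[K_1^2U_1^j]}{\phi_x(h_K)}\to m_j',\qquad\text{with } m_0m_2>m_1^2 .$$

(iii) $H^{(1)}$ is of class $C^3$, is supported in $[-1,1]$ and has integral one. Its moments of integer orders $1\le j<s$ vanish.

**(H2)**

(i) $f_t^z$ is of class $C^2$ and is bounded by $C_0$, together with its first two derivatives. For all $y,y'$,
$$|(f_t^z)''(y')-f''(y)|\le C_0\big(d(z,x)+|t|+|y-y'|\big)^\kappa .$$

(ii) $\theta$ is interior to $S$, and $f(\theta)-f(y)\ge (y-\theta)^2/C_0$ on $S$.

(iii) There is a polynomial $P$, of degree at most one in its first variable, less than $r$ in the second and less than $s$ in the third, such that for $|w|\le1$,
$$|(f_t^z)'(\theta+w)-P(\beta(z,x),t,w)|\le C_0\big(d(z,x)^q+|t|^r+|w|^s\big).$$

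**(H3)** For $t\ne u$, the pair $(Y(t),Y(u))$ has, given $X=z$, a density $f^z_{t,u}$ of class $C^2$, and
$$|\partial_y\partial_{y'}f^z_{t,u}(y,y')|\le C_0|t-u|^{-3\gamma}.$$

**(H4)** The strong mixing coefficients of $(X_i,Y_i)$ are bounded by a nonincreasing sequence $\alpha(j)$. On $\{X_i\in\mathcal N_x\}$, the law of $Y_i(t)$ given $\mathcal G_i=\sigma(X_i,(X_j,Y_j)_{j<i})$ has a $C_0$-Lipschitz density.

**(H5)** $h_K,h,b,\sigma_n\to0$, and there are integers $\ell_n\ge1$ such that
$$n\sum_{j\ge\ell_n}\alpha(j)\to0,\qquad \ell_n^2=o\big(\min\{v_n,\ Nv_nh^4\}\big).$$

The last hypothesis is needed only for the limit law.

**(H6)** Let $\eta=|t-u|^\gamma>0$. There is $\varsigma>0$ such that, with $p$ the $\mathcal N(0,\varsigma^2)$ density, as $(z,t,u,y)\to(x,0,0,\theta)$ we have $f_t^z(y)\to f(\theta)$ and, locally uniformly in $w$,
$$\eta f^z_{t,u}(y,y+\eta w)\to f(\theta)p(w),\qquad \eta^3(\partial_y\partial_{y'}f^z_{t,u})(y,y+\eta w)\to-f(\theta)p''(w).$$

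To express the asymptotic variance, we write $\mathcal F$ for the Fourier transform and put
$$(e_0,e_1)=\frac{(m_2,-m_1)}{m_0m_2-m_1^2},\qquad M=e_0^2m_0'+2e_0e_1m_1'+e_1^2m_2',$$
$$\Gamma_h(\eta)=\frac1{2\pi}\int_{\mathbb R}\xi^2|\mathcal FH^{(1)}(h\xi)|^2e^{-\varsigma^2\eta^2\xi^2/2}d\xi,\qquad V_n=\iint\Gamma_h(|t-u|^\gamma)\,\nu(dt)\nu(du),$$
$$\Sigma_n^2=\frac{Mf(\theta)V_n}{N}.$$
Since $e_0m_0+e_1m_1=1$, the Cauchy–Schwarz inequality gives $M\ge1$.

### 3.2 *Comments on the assumptions and statement of the results*

Assumption (H1) makes the local design nondegenerate. When $m_1=0$, the constant $M$ equals $m_0'/m_0^2$, which is the ratio $M_2/M_1^2$ of [6]. Assumption (H2)(iii) is a Taylor expansion at the single point $(x,0,\theta)$. Roughness enters through (H3), which requires neither Gaussian nor Markov paths.

The second part of (H4) follows from (H2)(i) whenever $Y_i$ is independent of the past given $X_i$. This includes a Markov sequence of curves with $Y_i=X_{i+1}$. No condition on joint small ball probabilities is imposed.

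Here is an example. Let $Z$ be the continuous centred stationary Gaussian process with covariance $\rho(t)=\exp(-|t|^{2\gamma})$, and let $\varphi$ be the standard normal density. The density of $(Z(t),Z(u))$ is
$$\varphi_{t,u}(y,y')=\frac{\varphi(y)}{\sqrt{1-\rho^2}}\,\varphi\Big(\frac{y'-\rho y}{\sqrt{1-\rho^2}}\Big),\qquad \rho=\rho(t-u).$$
Its partial derivatives of order $j\le2$ therefore satisfy
$$|\partial^j\varphi_{t,u}|\le C|t-u|^{-(1+j)\gamma}. \tag{4}$$

Take independent copies $Z_i$ of $Z$ and define a functional autoregression by
$$\Psi\big(X_i(1),t,X_{i+1}(t)\big)=Z_i(t),\qquad Y_i=X_{i+1}.$$
We suppose that $\Psi(\cdot,\cdot,y)-y$ and all its derivatives are bounded, and that $\partial_y\Psi\ge c$. The conditional densities $\varphi(\Psi)\partial_y\Psi$ may be skewed or multimodal. The chain $X_i(1)$ satisfies Doeblin's condition, so the stationary solution is geometrically mixing.

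With $\beta=\delta=z(1)-x(1)$ and $\int K>0$, (H1)(ii) holds. Assumption (H2) holds for $q=2$ and all $r,s$, provided the mode in $S$ is interior, unique and nondegenerate. A change of variables in $\varphi_{t,u}$ gives (H3), and also (H6) with $\varsigma=\sqrt2/\partial_y\Psi(x(1),0,\theta)$.

We first give the limit law. Its studentized form does not involve $\gamma$, $\varsigma$ or $\phi_x$.

***Theorem* 1** — *Assume (H1)–(H6), $\sigma_n=o(h)$ and $h_K^q+b^r+h^s=o(\sigma_n)$. Then $V_n\asymp v_n$ and*
$$\left(\frac{n\phi_x(h_K)f''(\theta)^2}{Mf(\theta)V_n}\right)^{1/2}(\widehat\theta-\theta)\xrightarrow{D}\mathcal N(0,1).$$
*Moreover,*
$$\frac{|\widehat f''(\widehat\theta)|\,(\widehat\theta-\theta)}{\big(\sum_iW_i^2\,\mathcal H_i'(\widehat\theta)^2\big)^{1/2}}\xrightarrow{D}\mathcal N(0,1).$$

For scalar responses, $V_n=h^{-3}\int(H^{(2)})^2$, as in [6]. For whole curves there are three regimes.

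***Corollary* 2** — *In Theorem 1, suppose that $\Delta=0$ and $h=o(b^\gamma)$. Then*
$$V_n\sim\begin{cases}\dfrac{\int L^2}{b\,h^{3-1/\gamma}}\displaystyle\int_{\mathbb R}\Gamma_1(|u|^\gamma)\,du,&\gamma>1/3,\\[3mm] \dfrac{2\int L^2}{\sqrt{2\pi}\,\varsigma^3}\ \dfrac{\log(b/h^3)}{b},&\gamma=1/3,\\[3mm] \dfrac{1}{\sqrt{2\pi}\,\varsigma^3\,b^{3\gamma}}\displaystyle\iint\frac{L(t)L(u)}{|t-u|^{3\gamma}}\,dt\,du,&\gamma<1/3.\end{cases}$$
*In particular, $V_n\sim4(\varsigma^2bh)^{-1}\int L^2\int(H^{(1)})^2$ when $\gamma=1/2$.*

We turn to optimality. Fix the law of $X$, the sequence $\alpha$ and $S=[-1/2,1/2]$. Let $\mathcal P$ be the class of stationary sequences with this covariate law that satisfy (H2)–(H4).

***Theorem* 3** — *Assume (H1). Let $\varepsilon_n\to0$, take*
$$h_K=\varepsilon_n^{1/q},\qquad b=\varepsilon_n^{1/r},\qquad h=\varepsilon_n^{1/s},$$
*and let $\Delta_n\in[0,2]$ be arbitrary.*

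*(i) If (H5) holds and $\sigma_n=O(\varepsilon_n)$, then for all $\lambda>0$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \mathbb P\big(|\widehat\theta-\theta|>\lambda\varepsilon_n\big)\le C/\lambda .$$

*(ii) If $\varepsilon_n=O(\sigma_n)$ and $C_0$ is large enough, then for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\ \sup_{\mathcal P}\ \mathbb P\big(|\widetilde\theta-\theta|\ge c\varepsilon_n\big)>0 .$$
*The infimum is over all estimators based on $(X_i,Y_i|_{\mathbb T})_{i\le n}$.*

***Corollary* 4** — *Assume (H1) and $\phi_x(h_K)\asymp h_K^\tau$, and let $C_0$ be large enough. Put $A=2+\tau/q$ and*
$$\omega=\begin{cases}3/s,& r\le\gamma s,\\ 1/r+(3-1/\gamma)/s,& r>\gamma s,\ \gamma\ge1/3,\\ 3\gamma/r,& r>\gamma s,\ \gamma<1/3.\end{cases}$$
*Let $\varepsilon_n^\circ=n^{-1/(A+\omega)}$, with $n/\log n$ in place of $n$ if $\gamma=1/3$ and $r>s/3$. If $\alpha(j)=O(j^{-a})$ with $a>3+2A/\omega$, then the minimax rate on $\mathcal P$ is*
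$$\varepsilon_n=\min\Big\{n^{-1/(A+3/s)},\ \max\big\{\varepsilon_n^\circ,\ (\Delta_n/n)^{1/(A+1/r+3/s)}\big\}\Big\},$$
*and $\widehat\theta$ attains it.*

The first term is the minimax rate for scalar responses. Whole curves improve on it if and only if $r>\gamma s$. As $r\to\infty$ with $s$ fixed, their exponent tends to the regression exponent $q/(2q+\tau)$ if and only if $\gamma\le1/3$. The table in Section 1 is the case $q=r=s=2$.

The lower bound is proved with independent pairs, so it concerns $\mathcal P$ rather than the subclass of autoregressions. We claim no polynomial gain when $\phi_x$ is exponentially small.

### 3.3 *Proofs of Theorem 1 and Theorem 3(i)*

Write $G_i=\mathcal H_i'$ and
$$g(z,y)=\mathbb E[G_i(y)\mid X_i=z]=\iint H^{(1)}(a)\,(f_t^z)'(y-ha)\,da\,\nu(dt),$$
$$R_n(y)=\sum_iW_i\big(G_i(y)-g(X_i,y)\big),\qquad B_n=\sum_iW_i\,g(X_i,\theta).$$
We use three lemmas. The first two hold uniformly over the laws satisfying (H2)–(H4) with the given constants and covariate law.

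*Lemma* 5 — Under (H1), (H4) and (H5), we have $W_i=K_i(\widehat e_0+\widehat e_1U_i)/N$, where $\widehat e_l\to e_l$ in probability. There are events $\Omega_n$, with $\mathbb P(\Omega_n)\to1$, on which
$$\sum_iW_i=1,\qquad \sum_iW_iU_i=0,\qquad |\widehat e_0|+|\widehat e_1|+\sum_i|W_i|\le C.$$

*Lemma* 6 — Under (H1)–(H5), for $y\in S$ and $j=0,1,2$,
$$\mathbb E\big[|R_n^{(j)}(y)|\mathbf 1_{\Omega_n}\big]\le C\sigma_nh^{-j},\qquad \mathbb E\Big[\mathbf 1_{\Omega_n}\sum_iW_i^2G_i'(y)^2\Big]\le C\sigma_n^2h^{-2}.$$

*Lemma* 7 — Under (H1)–(H6), we have $V_n\asymp v_n$ and
$$\Sigma_n^{-1}R_n(\theta)\xrightarrow{D}\mathcal N(0,1),\qquad \Sigma_n^{-2}\sum_iW_i^2G_i(\theta)^2\xrightarrow{P}1 .$$

*Decomposition.* We work on $\Omega_n$. By (1), (H1)(iii) and Lemma 5, the polynomial in (H2)(iii) contributes $P(0,0,0)=f'(\theta)=0$ to $B_n$. Hence
$$|B_n|\le C(h_K^q+b^r+h^s).$$
By (H2)(i), $\sum_iW_i\partial_yg(X_i,y)-f''(y)$ tends to zero uniformly on $S$. Integrating from $\theta$ to $y$ gives, uniformly on $S$,
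$$\widehat f'(y)=f'(y)+B_n+R_n(y)+o(1)|y-\theta|. \tag{5}$$

*Rate.* Put $\bar\sigma_n=\sigma_n+h_K^q+b^r+h^s$ and $D_n=|\widehat\theta-\theta|$. Since $\widehat f(\widehat\theta)\ge\widehat f(\theta)$, integration of (5) and (H2)(ii) give
$$(C_0^{-1}-o(1))D_n^2\le C\bar\sigma_nD_n+\int_{S\cap\{|y-\theta|\le D_n\}}|R_n(y)|\,dy .$$
For large $\lambda$ and $n$, the event $D_n>\lambda\bar\sigma_n$ therefore implies
$$\frac1{2C_0}\le\int_S\frac{|R_n(y)|}{\max(|y-\theta|,\lambda\bar\sigma_n)^2}\,dy .$$
By Lemma 6, the expectation of this integral on $\Omega_n$ is at most $C\sigma_n/(\lambda\bar\sigma_n)$. Markov's inequality yields
$$\mathbb P(D_n>\lambda\bar\sigma_n)\le C/\lambda+\mathbb P(\Omega_n^c). \tag{6}$$
After enlarging $C$, this holds for all $\lambda>0$, which proves Theorem 3(i).

*Limit law.* Under the assumptions of Theorem 1, (6) gives $D_n=O_P(\sigma_n)$. In particular, $\widehat f'(\widehat\theta)=0$ with probability tending to one.

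On the interval $I=[\theta-\lambda\sigma_n,\theta+\lambda\sigma_n]$, the oscillation of $R_n^{(j)}$ is at most $\int_I|R_n^{(j+1)}|$. Lemma 6 and $\sigma_n=o(h)$ thus give
$$R_n(\widehat\theta)-R_n(\theta)=O_P(\sigma_n^2/h)=o_P(\sigma_n),\qquad R_n'(\widehat\theta)=o_P(1).$$
Evaluating (5) at $\widehat\theta$, we obtain
$$0=(f''(\theta)+o_P(1))(\widehat\theta-\theta)+R_n(\theta)+o_P(\sigma_n).$$
Since $f''(\theta)\le-2/C_0$, the first limit follows from Lemma 7.

We have also shown that $\widehat f''(\widehat\theta)\to f''(\theta)$ in probability. Finally, when $\widehat\theta\in I$,
$$\sum_iW_i^2\big(G_i(\widehat\theta)-G_i(\theta)\big)^2\le\lambda\sigma_n\int_I\sum_iW_i^2G_i'(y)^2dy=O_P(\sigma_n^4/h^2)=o_P(\sigma_n^2).$$
The last assertion of Lemma 7 then gives the studentized limit. □

### 3.4 *Proof of Theorem 3(ii)*

Let $P_0$ be the law of $Z$ on $C[-1,1]$. We write $\varepsilon=\varepsilon_n$ and denote the Kullback–Leibler divergence by $\mathrm{KL}$.

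*Lemma* 8 — For the bandwidths of Theorem 3 and large $n$, there is a law $P_1$ on $C[-1,1]$ with the following properties.

(a) Its marginal densities are $\varphi(y)+D(t,y)$, where $D$ is smooth and, for all $i,j\ge0$,
$$|D|\le C\varepsilon,\qquad |\partial_t^i\partial_y^{1+j}D|\le C_{ij}\,\varepsilon\, b^{-i}h^{-j},\qquad \partial_yD(0,0)\ge c\varepsilon .$$

(b) Its bivariate densities satisfy (H3) with a constant independent of $n$.

(c) The restrictions to $\mathbb T$ satisfy $\mathrm{KL}(P_0|_{\mathbb T},P_1|_{\mathbb T})\le C\varepsilon^2/v_n$.

We compare two models with independent pairs. In the first, $Y$ has law $P_0$ independently of $X$, and the mode is $0$. In the second, the law of $Y$ given $X=z$ is
$$(1-\varpi(z))P_0+\varpi(z)P_1,\qquad \varpi(z)=\big(1-d(z,x)^q/\varepsilon\big)_+ ,$$
so that $f_t^z=\varphi+\varpi(z)D(t,\cdot)$. We check that the second model belongs to $\mathcal P$. The same checks with $D=0$ apply to the first.

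*Assumption (H2)(i).* Since $s\ge2$, we have $|\partial_y^2D|\le C\varepsilon/h\le C\sqrt\varepsilon$. The required uniform bounds follow from (a). The perturbation contributes to the difference in (H2)(i) at most
$$C\sqrt\varepsilon\,\min\Big\{1,\ \frac{d(z,x)^q}{\varepsilon}+\frac{|t|}b+\frac{|y-y'|}h\Big\}.$$
This has the required Hölder bound because $\kappa\le\min(1,q,r)/2$.

*Assumption (H2)(ii).* For large $n$, we have $-1\le f''\le-1/4$ on $S$ and $c\varepsilon\le f'(0)\le C\varepsilon$. Thus (H2)(ii) holds, with a mode $\theta_1\ge c\varepsilon$.

*Assumption (H2)(iii).* Replacing $\varpi(z)$ by $1$ changes $(f_t^z)'$ by at most $Cd(z,x)^q$. Expand $\partial_yD(t,\theta_1+w)$ at $(t,w)=(0,0)$ to an order exceeding $\max(r,s)$, and retain the monomials $t^iw^j$ with $i/r+j/s<1$. Put $\varrho=|t/b|^r+|w/h|^s$. By (a), each Taylor or remainder term of index $(i,j)$ is at most $C\varepsilon\varrho^{i/r+j/s}$.

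If $\varrho\le1$, the omitted terms are $O(\varepsilon\varrho)$. If $\varrho>1$, the function and the retained terms are $O(\varepsilon\varrho)$. Since $\varepsilon\varrho=|t|^r+|w|^s$, this gives the expansion of the perturbation. That of $\varphi'$ is the ordinary Taylor formula.

Assumption (H3) follows from (b), and (H4) from independence.

The function $\varpi$ vanishes outside the ball of radius $h_K$. By convexity and (c), the divergence between the two samples is at most
$$CN\varepsilon^2/v_n=C\varepsilon^2/\sigma_n^2\le C'.$$
For two laws with divergence at most $C'$, every test has maximal error probability at least $e^{-C'}/4$ (Tsybakov [22], Theorem 2.2). As the two modes differ by at least $c\varepsilon$, the result follows. □

### 3.5 *Proofs of the corollaries*

For Corollary 2, put $\Lambda(u)=\int L(t)L(t+u)\,dt$. This function is Lipschitz and compactly supported, and $V_n=\int\Lambda(u)\Gamma_h(|bu|^\gamma)\,du$. The definition of $\Gamma_h$ gives
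$$\Gamma_h(\eta)=h^{-3}\Gamma_1(\eta/h),\qquad \Gamma_1(\eta)\le\frac C{(1+\eta)^{3}},\qquad \lim_{\eta\to\infty}\eta^3\Gamma_1(\eta)=\frac1{\sqrt{2\pi}\,\varsigma^3}. \tag{7}$$
For $\gamma<1/3$, dominated convergence applies to $b^{3\gamma}V_n$. In the other cases we write
$$bh^{3-1/\gamma}V_n=\int\Lambda(uh^{1/\gamma}/b)\,\Gamma_1(|u|^\gamma)\,du .$$
For $\gamma>1/3$, dominated convergence applies again. For $\gamma=1/3$, the tail $(\sqrt{2\pi}\varsigma^3|u|)^{-1}$ is integrated up to $|u|\asymp b/h^3$, which gives the logarithm. The formula for $\gamma=1/2$ follows from $\int e^{-\varsigma^2\xi^2|u|/2}du=4/(\varsigma\xi)^2$ and Plancherel's identity. □

For Corollary 4, define
$$T(\xi)=\min\{1,(b\xi^{1/\gamma})^{-1}\},\qquad v^{\rm c}=\int_0^{1/h}\xi^2T(\xi)\,d\xi,\qquad v^{\rm d}=\frac{\min(1,\Delta/b)}{3h^3}. \tag{8}$$
Then $\max(v^{\rm c},v^{\rm d})\le v_n\le v^{\rm c}+v^{\rm d}$. Splitting the integral at $b^{-\gamma}$ shows that $v^{\rm c}\asymp\varepsilon_n^{-\omega}$, with an extra factor $\log(1/\varepsilon_n)\asymp\log n$ in the logarithmic case. Consequently
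$$\frac{\sigma_n^2}{\varepsilon_n^2}\asymp\frac{1}{n\varepsilon_n^{A}}\min\Big\{\varepsilon_n^{-3/s},\ \max\big\{v^{\rm c},\ \Delta_n\varepsilon_n^{-1/r-3/s}\big\}\Big\},$$
and the stated $\varepsilon_n$ makes this quantity of order one.

It remains to check (H5). We have
$$v_n\asymp n\varepsilon_n^A\ge cn^{\omega/(A+\omega)},\qquad Nv_nh^4\asymp v_n^2\varepsilon_n^{4/s-2}\ge v_n^2 .$$
The choice $\ell_n=\lceil n^{1/(a-1)}\log n\rceil$ works because $2/(a-1)<\omega/(A+\omega)$. Both parts of Theorem 3 now apply. □

## 4. Appendix

We write $\phi=\phi_x(h_K)$ and use two classical mixing inequalities (see Fan and Yao [14], Section 2.6).

- Bounded real variables $\zeta,\zeta'$ separated by a lag $j$ satisfy $|\mathrm{cov}(\zeta,\zeta')|\le4\alpha(j)\|\zeta\|_\infty\|\zeta'\|_\infty$.
- For $m$ complex variables of modulus at most one, measurable with respect to successive blocks separated by lags at least $\ell$, the expectation of the product differs from the product of the expectations by at most $16m\alpha(\ell)$.

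The spectral density $\mathfrak s$ of $Z$ is the symmetric stable density of index $2\gamma$. It is continuous and positive, and is asymptotic to a positive multiple of $|\lambda|^{-1-2\gamma}$ (Blumenthal and Getoor [4]). Hence
$$\mathfrak s(\lambda)\ge c(1+|\lambda|)^{-1-2\gamma}. \tag{9}$$

**PROOF OF LEMMA 5 :** The variables $K_iU_i^j$ are bounded and have second moments $O(\phi)$. Splitting the covariances at lag $\ell_n$ gives
$$\mathrm{var}(\widehat m_j)\le\frac{Cn}{N^2}\Big(\ell_n\phi+\sum_{l\ge\ell_n}\alpha(l)\Big).$$
This tends to zero because $\ell_n=o(v_n)$ and $v_n=o(N)$. Thus $\widehat m_j\to m_j$ in probability. Take for $\Omega_n$ the event that all three differences are smaller than a suitable fixed constant. The assertions then follow from (2) and (H1). □

**PROOF OF LEMMA 6 :** For a $C^1$ function $k$ supported in $[-1,1]$, put $k_h=h^{-1}k(\cdot/h)$ and
$$G_i^k(y)=\int k_h'(y-Y_i(t))\,\nu(dt).$$
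Then $|G_i^k|\le Ch^{-2}$. Moreover $G_i^{(j)}=h^{-j}G_i^k$ for $k=H^{(1+j)}$ and $j=0,1,2$.

*Claim 1 :* For $z\in\mathcal N_x$, we have $\mathbb E[G_i^k(y)^2\mid X_i=z]\le Cv_n$.

*Claim 2 :* Let $J_i=J_n(X_i)$ satisfy $|J_i|\le C\mathbf 1\{d(X_i,x)\le h_K\}$, and put
$$\zeta_i=J_i\big(G_i^k(y)-\mathbb E[G_i^k(y)\mid X_i]\big).$$
Then, uniformly in $y$,
$$\mathbb E\zeta_0^2\le C\phi v_n,\qquad \sum_{j\ge1}|\mathbb E\zeta_0\zeta_j|=o(\phi v_n).$$

On $\Omega_n$, the coefficients $\widehat e_l$ are bounded. Claim 2, with $J_i=K_i$ and $J_i=K_iU_i$, then gives the first bound of the lemma, and Claim 1 gives the second.

PROOF OF CLAIM 1 : Set
$$c^z(t,u)=\mathbb E\big[k_h'(y-Y(t))\,k_h'(y-Y(u))\mid X=z\big].$$
The Cauchy–Schwarz inequality and the bound on $f_t^z$ give $|c^z|\le Ch^{-3}$. For $t\ne u$, two integrations by parts give
$$c^z(t,u)=\iint k(a)k(a')\,(\partial_y\partial_{y'}f^z_{t,u})(y-ha,y-ha')\,da\,da'. \tag{10}$$
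By (H3), it follows that
$$|c^z(t,u)|\le C\max(h,|t-u|^\gamma)^{-3}=3C\int_0^{1/h}\xi^2\,\mathbf 1\{|t-u|\le\xi^{-1/\gamma}\}\,d\xi .$$
An interval of radius $a$ has $\mu$-measure at most $2\min\{1,(a+\Delta)/b\}$. Since $|\nu|\le C\mu$, we obtain
$$\iint\max(h,|t-u|^\gamma)^{-3}\,|\nu|(dt)\,|\nu|(du)\le Cv_n, \tag{11}$$
which proves the claim.

PROOF OF CLAIM 2 : Claim 1 gives the variance bound, and also $\mathbb E|\zeta_0|\le C\phi\sqrt{v_n}$. Since $\int k'=0$, the Lipschitz bounds in (H2)(i) and (H4) imply $|\mathbb E[\zeta_j\mid\mathcal G_j]|\le C$. For $j\ge1$, the variable $\zeta_0$ is $\mathcal G_j$-measurable, so $|\mathbb E\zeta_0\zeta_j|\le C\phi\sqrt{v_n}$. Using the mixing inequality for $j\ge\ell_n$, we find
$$\frac1{\phi v_n}\sum_{j\ge1}|\mathbb E\zeta_0\zeta_j|\le\frac{C\ell_n}{\sqrt{v_n}}+\frac{Cn\sum_{j\ge\ell_n}\alpha(j)}{Nv_nh^4}.$$
This tends to zero by (H5). □

**PROOF OF LEMMA 7 :** We keep the preceding notation, with $k=H^{(1)}$ and $y=\theta$.

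*Claim 3 :* $V_n\asymp v_n$.

*Claim 4 :* Uniformly for $d(z,x)\le h_K$, we have $\mathbb E[G_i(\theta)^2\mid X_i=z]=f(\theta)V_n+o(v_n)$.

PROOF OF CLAIM 3 : The upper bound follows from (7) and (11). The lower bound needs an argument because $\nu$ may be signed. For $\xi>0$, put $\bar\xi=(\varsigma^2\xi^2/2)^{1/(2\gamma)}$ and
$$Q(\xi)=\iint e^{-\varsigma^2\xi^2|t-u|^{2\gamma}/2}\,\nu(dt)\nu(du).$$
The spectral representation and (9) give
$$Q(\xi)=\int|\mathcal F\nu(\bar\xi\lambda)|^2\mathfrak s(\lambda)\,d\lambda\ge\frac c{\bar\xi}\int_{-\pi\bar\xi}^{\pi\bar\xi}|\mathcal F\nu|^2 .$$
Since $|\mathcal F\nu(\lambda)-1|\le Cb|\lambda|$, we get $Q(\xi)\ge c\min\{1,(b\bar\xi)^{-1}\}$.

If $\Delta\bar\xi\ge1$, the last integral covers at least $\Delta\bar\xi/2$ periods of $\mathcal F\nu$. Parseval's identity and $\nu(\mathbb R)=1$ then give
$$Q(\xi)\ge c\sum_t\nu(\{t\})^2\ge c\min(1,\Delta/b).$$
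Thus, in every case, $Q(\xi)\ge c\min\{1,(\xi^{-1/\gamma}+\Delta)/b\}$.

Finally, $|\mathcal FH^{(1)}|\ge1/2$ on some interval $[0,c_1]$ with $0<c_1\le1$. As the minimum in (3) is nonincreasing in $\xi$,
$$V_n\ge c\int_0^{c_1/h}\xi^2Q(\xi)\,d\xi\ge c\,v_n .$$

PROOF OF CLAIM 4 : By (11), it suffices to show that, uniformly for $d(z,x)\le h_K$ and $|t|,|u|\le b$,
$$c^z(t,u)=f(\theta)\Gamma_h(\eta)+o\big(\max(h,\eta)^{-3}\big),\qquad \eta=|t-u|^\gamma. \tag{12}$$
Plancherel's identity gives two expressions, the second for $\eta>0$:
$$\Gamma_h(\eta)=\frac1{h^3}\iint k'(a)k'\Big(a-\frac{\eta w}h\Big)p(w)\,dw\,da=-\frac1{\eta^3}\iint k(a)k(a')\,p''\Big(\frac{h(a-a')}\eta\Big)da\,da'.$$

If $\eta>h$, the argument of $p''$ lies in $[-2,2]$, and (12) follows from (10) and (H6).

If $0<\eta\le h$, we write
$$h^3c^z(t,u)=\iint k'(a)k'\Big(a-\frac{\eta w}h\Big)\,\eta f^z_{t,u}(\theta-ha,\theta-ha+\eta w)\,dw\,da .$$
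Along any admissible sequence $(z,t,u)$, the last factor converges pointwise to $f(\theta)p(w)$ on $[-1,1]\times\mathbb R$. Its integral is $\int_{-1}^1f_t^z(\theta-ha)\,da$, which tends to $2f(\theta)$. Scheffé's lemma gives convergence in $L^1$, hence (12).

If $\eta=0$, then $h^3c^z(t,t)=\int k'(a)^2f_t^z(\theta-ha)\,da$, and (12) is immediate.

*Convergence in distribution.* Take $J_i=K_i(e_0+e_1U_i)$. By Lemma 5 and Claim 2,
$$R_n(\theta)=\frac1N\sum_{i=1}^n\zeta_i+o_P(\sigma_n).$$
Since $g$ is bounded and $v_n\to\infty$, Claims 3 and 4 give $\mathbb E\zeta_0^2\sim\phi Mf(\theta)V_n$.

By (H5), we can choose integers $p_n$ with $\ell_n=o(p_n)$ and $p_n^2=o(Nv_nh^4)$. As $v_n\le h^{-3}$, we also have $p_n=o(n)$. Divide $\{1,\dots,n\}$ into alternating blocks of lengths $p_n$ and $\ell_n$, and a remainder.

The short blocks and the remainder contain $o(n)$ indices. By Claim 2, their sum has variance $o(Nv_n)$. Replacing the long blocks by independent copies changes the characteristic function by at most $16n\alpha(\ell_n)\to0$.

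After division by $N\Sigma_n$, each long block sum is bounded by $Cp_nh^{-2}/\sqrt{Nv_n}\to0$. The sum of their variances tends to one, by Claim 2. Lindeberg's theorem gives the stated limit.

*Convergence of the variance estimator.* For $j=0,1,2$, the variables $K_i^2U_i^jG_i(\theta)^2$ are bounded by $Ch^{-4}$ and have absolute mean $O(\phi v_n)$. Splitting the covariances at $\ell_n$ gives
$$\mathrm{var}\Big(\frac1{NV_n}\sum_iK_i^2U_i^jG_i(\theta)^2\Big)\le\frac{C\ell_n}{Nv_nh^4}+\frac{Cn\sum_{l\ge\ell_n}\alpha(l)}{(Nv_nh^4)^2}\to0 .$$
By Claim 4, the corresponding expectations tend to $m_j'f(\theta)$. Lemma 5 completes the proof. □

**PROOF OF LEMMA 8 :** Fix a smooth even function $\chi$ with $0\le\chi\le1$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. We use one of two constructions, according to which of the terms in (8) is larger.

***Case 1 : $v^{\rm c}\ge v^{\rm d}$.*** We reweight the paths. Put
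$$v_*=\int_1^{1/h}\xi^2T(\xi)\,d\xi,\qquad \Xi=\frac1b\int\chi(t/b)\int_1^{1/h}\xi\sin(\xi Z(t))\,d\xi\,dt,$$
and define
$$dP_1=\Big(1+\frac{\varepsilon}{v_*}\,\Xi\Big)dP_0 .$$
Since $v^{\rm c}\to\infty$ and $v^{\rm c}-v_*\le1/3$, we have $v_*\asymp v_n$. By symmetry, $\mathbb E\Xi=0$. Also $\varepsilon|\Xi|\le\varepsilon h^{-2}\le1$, because $s\ge2$. Thus, for large $n$, $P_1$ is a probability whose density lies between $1/2$ and $3/2$.

We shall use the following elementary bounds, valid for any fixed $c'>0$, all $t$ and all $\xi\ge1$:
$$\frac1b\int_{-b}^be^{-c'\xi^2|u-t|^{2\gamma}}du\le CT(\xi),\qquad \frac1b\int_{-b/2}^{b/2}e^{-c'\xi^2|u|^{2\gamma}}du\ge cT(\xi). \tag{13}$$
Note also that $1-\rho(t)\asymp|t|^{2\gamma}$ for $|t|\le2$.

PROOF OF (a) : We have $D(t,y)=\varepsilon v_*^{-1}\varphi(y)\Pi(t,y)$, where $\Pi(t,y)=\mathbb E[\Xi\mid Z(t)=y]$. Gaussian conditioning gives
$$\Pi(t,y)=\frac1b\int\chi\Big(\frac{t+u}b\Big)\int_1^{1/h}\xi\sin(\xi\rho(u)y)\,e^{-\xi^2(1-\rho(u)^2)/2}\,d\xi\,du .$$
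Derivatives in $t$ act only on $\chi$. By (13),
$$|\partial_t^i\partial_y^j\Pi|\le Cb^{-i}\int_1^{1/h}\xi^{1+j}T(\xi)\,d\xi\le Cb^{-i}h^{-(j-1)_+}v_* .$$
The second bound in (13) gives $\partial_y\Pi(0,0)\ge cv_*$. Property (a) now follows from Leibniz's rule.

PROOF OF (b) : Fix $t\ne u$ and put $\eta=|t-u|^\gamma$. Given $(Z(t),Z(u))=(y,y')$, the variable $Z(a)$ is Gaussian with mean $\pi_1y+\pi_2y'$ and variance $\sigma_*^2$, say. The covariance matrix of $(Z(t),Z(u))$ has smallest eigenvalue $1-\rho(t-u)$, and the conditional mean has variance at most one. Hence $|\pi_1|+|\pi_2|\le C/\eta$.

We also need the local nondeterminism bound
$$\sigma_*^2\ge c\,m^{2\gamma},\qquad m=\min(|a-t|,|a-u|). \tag{14}$$
We recall its classical Fourier proof (see Pitt [20]). Suppose $m>0$ and let
$$F(\lambda)=1-\pi_1e^{i\lambda(t-a)}-\pi_2e^{i\lambda(u-a)}.$$
Then $\sigma_*^2=\int|F|^2\mathfrak s$, while Fourier inversion gives $\int F(\lambda)\,m\,\mathcal F\chi(m\lambda)\,d\lambda=2\pi$. By the Cauchy–Schwarz inequality and (9),
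$$1\le C\sigma_*^2\int m^2|\mathcal F\chi(m\lambda)|^2(1+|\lambda|)^{1+2\gamma}d\lambda\le C\sigma_*^2m^{-2\gamma},$$
which is (14).

The bivariate density under $P_1$ is $\varphi_{t,u}(1+\varepsilon v_*^{-1}\Pi_{t,u})$, where
$$\Pi_{t,u}(y,y')=\frac1b\int\chi(a/b)\int_1^{1/h}\xi\sin\big(\xi(\pi_1y+\pi_2y')\big)e^{-\xi^2\sigma_*^2/2}\,d\xi\,da .$$
By (14), the exponential is at most $e^{-c\xi^2|a-t|^{2\gamma}}+e^{-c\xi^2|a-u|^{2\gamma}}$. Hence, by (13), the derivatives of order $j\le2$ satisfy
$$\frac\varepsilon{v_*}|\partial^j\Pi_{t,u}|\le\frac{C\varepsilon}{v_*\eta^j}\int_1^{1/h}\xi^3T(\xi)\,d\xi\le\frac{C\varepsilon}{h\,\eta^j}\le\frac C{\eta^j}.$$
Together with (4), this proves (b).

PROOF OF (c) : For $1\le\xi\le\xi'$ and $\rho=\rho(t-u)$,
$$\mathbb E\big[\sin(\xi Z(t))\sin(\xi'Z(u))\big]=e^{-(\xi^2+\xi'^2)/2}\sinh(\rho\xi\xi')\le e^{-(\xi'-\xi)^2/2}e^{-(1-\rho)\xi^2}.$$
By symmetry and (13),
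$$\mathbb E\Xi^2\le C\int_1^{1/h}\xi T(\xi)\int_\xi^\infty\xi'e^{-(\xi'-\xi)^2/2}\,d\xi'\,d\xi\le Cv_* .$$
Since $w-\log(1+w)\le w^2$ for $|w|\le1/2$, we obtain $\mathrm{KL}(P_0,P_1)\le C\varepsilon^2/v_*$. Restriction to $\mathbb T$ cannot increase the divergence.

***Case 2 : $v^{\rm d}>v^{\rm c}$.*** We deform the paths. As $v^{\rm c}\ge T(1/h)/(3h^3)$, this case forces $h<\Delta^\gamma$. Put
$$\psi_t(y)=\varepsilon\,\chi(t/b)\,y^2\chi(y/h),$$
so that
$$|\partial_t^i\partial_y^j\psi_t|\le C\varepsilon\, b^{-i}h^{2-j}. \tag{15}$$
For large $n$, $|\psi_t'|\le1/2$. Let $P_1$ be the law of the curve $Y$ defined by
$$Y(t)+\psi_t(Y(t))=Z(t).$$

PROOF OF (a) AND (b) : The marginal density is $\varphi(y+\psi_t(y))(1+\psi_t'(y))$. Therefore
$$D(t,y)=\partial_y\Big[\psi_t(y)\int_0^1\varphi(y+a\psi_t(y))\,da\Big].$$
The upper bounds in (a) follow from (15), and $\partial_yD(0,0)=2\varepsilon\varphi(0)$.

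The bivariate density is
$$\varphi_{t,u}\big(y+\psi_t(y),\,y'+\psi_u(y')\big)\,(1+\psi_t'(y))\,(1+\psi_u'(y')).$$
Since $\psi_t'$ and $\psi_t''$ are uniformly bounded, (b) follows from (4).

PROOF OF (c) : Let $\mathbf Z=(Z(t))_{t\in\mathbb T}$ have covariance matrix $\mathbf C$, and put $\boldsymbol\psi=(\psi_t(Z(t)))_{t\in\mathbb T}$. By (9) and Parseval's identity on $[-\pi/\Delta,\pi/\Delta]$, every real vector $\mathbf a$ satisfies
$$\mathbf a^\top\mathbf C\mathbf a=\int\Big|\sum_{t\in\mathbb T}a_te^{i\lambda t}\Big|^2\mathfrak s(\lambda)\,d\lambda\ge c\Delta^{2\gamma}|\mathbf a|^2\ge ch^2|\mathbf a|^2 .$$
The change of variables formula gives
$$\mathrm{KL}(P_0|_{\mathbb T},P_1|_{\mathbb T})=\mathbb E\Big[\boldsymbol\psi^\top\mathbf C^{-1}\mathbf Z+\tfrac12\boldsymbol\psi^\top\mathbf C^{-1}\boldsymbol\psi-\sum_{t\in\mathbb T}\log\big(1+\psi_t'(Z(t))\big)\Big].$$
By Gaussian integration by parts, the first term has expectation $\sum_t\mathbb E\psi_t'(Z(t))$. The divergence is therefore at most
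$$\sum_{t\in\mathbb T}\mathbb E\big[\psi_t'(Z(t))^2+Ch^{-2}\psi_t(Z(t))^2\big].$$
At most $3\max(1,b/\Delta)$ terms are nonzero. Each is $O(\varepsilon^2h^3)$, by (15) and because $\psi_t$ vanishes outside $[-h,h]$. The sum is thus at most $C\varepsilon^2/v^{\rm d}\le C\varepsilon^2/v_n$. □
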